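\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{A contrast-independent remainder estimate for the spectral distribution in the approximated Stokes equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferri, Giraudo, Loi, Kuchta and Serra-Capizzano determined the limiting spectral distribution of the Taylor-Hood stiffness matrices for the planar Stokes problem with variable viscosity. We prove a non-asymptotic version of their result. It covers the stiffness matrix, the saddle-point matrix and the Schur complement, for Lagrange elements of any degree on uniform, centrally symmetric meshes of the cube $(0,1)^d$ with $n^d$ cells. For piecewise rational viscosities, the normalized eigenvalue counting function differs from the distribution function of the symbol by at most $C\log n/n$ on the whole real line. The constant depends only on the dimension, the elements, and a bound on the degrees and the number of pieces. In particular, it is independent of the viscosity contrast. For the Taylor-Hood stiffness matrix this bound is optimal in that class, logarithm included. Piecewise analytic and H\"older viscosities are also treated, and we end with some open problems.
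\end{abstract}

\section{Introduction}
Slow incompressible flow with viscosity $\mu$ is governed by the Stokes equations
\[
-\nabla\cdot(\mu\nabla u)+\nabla p=g,\qquad \nabla\cdot u=0\quad\text{in }\Omega=(0,1)^d,\qquad u=0\quad\text{on }\partial\Omega .
\]
A mixed finite element method with mesh size $h=1/n$ produces a stiffness matrix $A_n$ and a divergence matrix $B_n$. From these one forms the saddle-point matrix and the Schur complement,
\begin{equation}\label{eq:MS}
M_n=\begin{bmatrix}A_n&B_n^T\\ B_n&0\end{bmatrix},\qquad S_n=B_nA_n^{-1}B_n^T .
\end{equation}
The convergence of Krylov methods depends on how the eigenvalues of these matrices are distributed. With this motivation, Ferri, Giraudo, Loi, Kuchta and Serra-Capizzano \cite{source} studied the $\mathbb P_2$-$\mathbb P_1$ elements on the criss-cross mesh of the square. For a fixed Riemann integrable viscosity they showed that
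\begin{equation}\label{eq:source}
\{A_n\}_n\sim_\lambda \mu(x)\,\hat G(\theta),
\end{equation}
where $\hat G$ is an explicit $8\times 8$ trigonometric polynomial. They also found the singular value symbol of $\{B_n\}_n$, tested the symbol of $\{M_n\}_n$ numerically, and anticipated that of the Schur complement.

Relation \eqref{eq:source} does not say how large $n$ must be. This matters in geodynamics and in two-phase flows, where the viscosity contrast can be far larger than $n$.

\begin{example}[A stiff layer]\label{ex:layer}
As in \cite[Example 1]{source}, let $\mu$ equal $\mu_1$ in a strip and $\mu_0$ away from it, with linear transitions of width $\delta\ge0$. The values considered there include $\mu_1/\mu_0=10^8$ and $\delta=0$. An error estimate containing $\max\mu/\min\mu$ or $\|\nabla\mu\|_\infty$ gives no information for such data on practical meshes.
\end{example}

\subsection*{Weyl distributions and their remainders}
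The spectral distribution of Toeplitz matrices with slowly varying diagonals was found by Kac, Murdock and Szeg\H o \cite{KMS}. The locally Toeplitz sequences of Tilli \cite{Tilli} and the generalized locally Toeplitz (GLT) sequences of Serra-Capizzano \cite{GLT} developed the subject into a calculus; see \cite{blockGLT} for the block multilevel case. The calculus has been applied to finite elements \cite{BS,Rahla}, to integrable coefficients \cite{Garoni}, and to saddle-point matrices and Schur complements \cite{DNS}. When the range of the symbol is connected and there are no outliers, the sorted eigenvalues approach the rearranged symbol uniformly \cite{BBM,uniform}. These results come without a rate.

The usual proof cuts the mesh into cubes of $\ell^d$ cells and freezes $\mu$ in each cube. This causes an error of relative rank $1/\ell$ and, even for a linear viscosity, an error of norm $\ell/n$. Balancing the two gives only $n^{-1/2}$.

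Remainders of relative order $1/n$ are known in semiclassical analysis. For smooth matrix-valued symbols they hold at spectral values which satisfy Ivrii's microhyperbolicity condition \cite{Ivrii}; see also \cite{DS}. Klein, Reiss and Rosenberger \cite{KRR} treat difference operators with scalar symbols at non-critical values. Zielinski \cite{Zielinski} treats certain critical values of elliptic operators on $\R^d$. In these works the constants depend on the symbol. Our matrices have boundaries and jumps, their symbols have crossing eigenvalues and whole lines of critical points, and we want constants which do not depend on the entries.

\medskip
In this work we bound the uniform distance $\Delta_n$ between the normalized counting function of $A_n$, $M_n$ or $S_n$ and the distribution function of its symbol. On uniform, centrally symmetric meshes, and for every bounded $\mu\ge0$ (with $\inf\mu>0$ in the case of $S_n$), Theorem \ref{thm:main} gives
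\begin{equation}\label{eq:intro}
\Delta_n\le C\int_\Omega\frac{dx}{1+n\rho_\mu(x)} .
\end{equation}
Here $\rho_\mu(x)$ is the scale on which $\nabla\mu$ is smooth and nearly constant around $x$, and $C$ depends only on $d$ and on the number of unknowns per cell. We draw three consequences.
\begin{itemize}
\item For piecewise rational viscosities with bounded degrees and a bounded number of pieces, $\Delta_n\le C\log n/n$ with one constant for the whole class (Theorem \ref{thm:classes}). This covers the viscosity of Example \ref{ex:layer} uniformly in all its parameters. The same rate holds for piecewise analytic viscosities.
\item For the stiffness matrix of \cite{source}, the worst case over rational viscosities of degree two has exactly the order $\log n/n$ (Theorem \ref{thm:sharp}).
\item For positive $\mu\in C^\alpha(\overline\Omega)$ the L\'evy distance is $O((\log n/n)^{\alpha/(1+\alpha)})$, which improves on $n^{-1/2}$ for every $\alpha>1$. For Riemann integrable $\mu$ we recover \eqref{eq:source} (Corollary \ref{cor:rough}).
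\end{itemize}

Section \ref{sec:notation} describes the setting and the method, and Section \ref{sec:tools} contains the analytic tools. Estimate \eqref{eq:intro} is proved in Section \ref{sec:main} and applied in Section \ref{sec:classes}. Optimality is the subject of Section \ref{sec:sharp}, and Section \ref{sec:end} lists open problems.

\section{Methodology and notation}\label{sec:notation}
Fix a conforming mesh of $\R^d$ by simplices or boxes which refines the partition into the \emph{cells} $k+[0,1]^d$, $k\in\Z^d$. We assume that it is invariant under integer translations and under $x\mapsto-x$. Velocity and pressure are approximated by continuous Lagrange elements of fixed degrees, with the usual nodal bases. This includes the discretization of \cite{source}, the $\mathbb P_k$-$\mathbb P_{k-1}$ elements on Friedrichs-Keller meshes, and the $\mathbb Q_k$-$\mathbb Q_{k-1}$ elements. No inf-sup condition is needed.

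We scale the mesh by $h=1/n$, $n\ge2$, so that the cells of $\Omega$ are indexed by $\Lambda=\{0,\dots,n-1\}^d$. The viscosity is a bounded Borel function $\mu:\overline\Omega\to[0,\infty)$, and $\inf\mu>0$ is assumed whenever $S_n$ is considered. Let $\underline m_k$ and $\overline m_k$ be the infimum and the supremum of $\mu$ on $h(k+[0,1]^d)$. The assembly may use any measurable function $\mu_n$ with $\underline m_k\le\mu_n\le\overline m_k$ inside each cell. Both exact integration and the midpoint values of \cite{source} are of this form. If $\varphi_j$ are the interior velocity basis functions and $\psi_i$ the pressure basis functions, we set
\[
(A_n)_{ij}=n^{d-2}\int_\Omega\mu_n\nabla\varphi_j:\nabla\varphi_i,\qquad
(B_n)_{ij}=n^{d-1}\int_\Omega\psi_i\,\nabla\cdot\varphi_j ,
\]
and we define $M_n$ and $S_n$ by \eqref{eq:MS}.

On the unscaled mesh, label the unknowns with nodes in $k+[0,1)^d$ by pairs $(k,i)$. For $\mu=1$, the infinite stiffness and divergence matrices act on vectors $(e^{\mathrm i k\cdot\theta}c_i)_{k,i}$ by multiplying $c$ by matrices $\sa(\theta)$ and $\sfb(\theta)$, where $\theta\in[-\pi,\pi]^d$. For $\theta\ne0$ the matrix $\sa(\theta)$ is positive definite, because a function with zero gradient is constant. The three symbols are
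\[
f_A=\mu(x)\sa(\theta),\qquad
f_M=\begin{bmatrix}\mu(x)\sa(\theta)&\sfb(\theta)^*\\ \sfb(\theta)&0\end{bmatrix},\qquad
f_S=\frac{\sfb(\theta)\sa(\theta)^{-1}\sfb(\theta)^*}{\mu(x)} .
\]
In the setting of \cite{source}, $\sa$ is unitarily similar to $\operatorname{diag}(\hat G,\hat G)$.

For $X\in\{A,M,S\}$, let $d_n$ be the size of $X_n$ and $s_X$ the size of $f_X$. Writing $\langle\cdot\rangle_\theta$ for the average over $\theta$, we define
\[
\Phi_{X,n}(t)=\frac{\#\{j:\lambda_j(X_n)\le t\}}{d_n},\qquad
\Phi_X(t)=\int_\Omega\Big\langle\frac{\#\{i:\lambda_i(f_X(x,\theta))\le t\}}{s_X}\Big\rangle_\theta\,dx,
\]
\[
\Delta_n(X)=\sup_{t\in\R}|\Phi_{X,n}(t)-\Phi_X(t)| .
\]
The relation $\{X_n\}_n\sim_\lambda f_X$ means that $\Phi_{X,n}\to\Phi_X$ at the continuity points of $\Phi_X$.

Our upper bounds use no information on the eigenvalue functions of the symbols. They rest on the monotone dependence of $A_n$ on $\mu$, the linear positive operator property of \cite{LPO}, which is used in \cite{source} to exclude outliers. The steps are the following.
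\begin{enumerate}
\item We extend the counting function to complex viscosities through the argument of a determinant, as in Krein's spectral shift function \cite{Krein}.
\item This extension is additive over cubes up to surface terms. For real coefficients, this almost additivity is a standard tool for the integrated density of states; see \cite{LMV}.
\item We average the additivity defect over the position of the cube, and move the position in an imaginary direction along which $\Im\mu$ becomes positive. Complex translations go back at least to work on the Stark effect \cite{AH}. We implement them with almost analytic extensions; see \cite{DS}.
\item We sum over all dyadic sizes of cubes. The local length scale $\rho_\mu$ plays the role of the scaling function in Ivrii's multiscale method \cite{Ivrii}.
\end{enumerate}
The new ingredient is the cancellation obtained in the third step, Lemma \ref{lem:average}.

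For points of $\R^d$ or $\C^d$ and for vectors of viscosity values, $|\cdot|$ is the maximum norm. The open cube $\{x':|x'-x|<r\}$ is denoted by $K(x,r)$, and $\one$ is a vector of ones. We write $n_+(X)$ for the number of positive eigenvalues of a Hermitian matrix $X$, and $\Im X=(X-X^*)/(2\mathrm i)$. Unless stated otherwise, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $d$ and on the number of unknowns per cell.

\section{Spectral analysis tools}\label{sec:tools}

\subsection{The regularity radius}
\begin{definition}\label{def:rho}
The function $\mu$ is \emph{regular} on a cube $K=K(x,r)\subset\Omega$ if $\mu\in C^5(K)$ and
\begin{equation}\label{eq:regular}
\max_{1\le|\beta|\le5}r^{|\beta|-1}\sup_K|\partial^\beta\mu|\le 2\max_{1\le i\le d}\inf_K|\partial_i\mu| ,
\end{equation}
where $|\beta|$ is the order of the derivative. The \emph{regularity radius} $\rho_\mu(x)$ is the supremum of such $r$, and is zero if there is none. We set
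\[
R_n(\mu)=\int_\Omega\frac{dx}{1+n\rho_\mu(x)} .
\]
\end{definition}
Constants are regular, and \eqref{eq:regular} is preserved by the substitution $\mu\mapsto a\mu+b$. Regularity passes to subcubes, so $\rho_\mu$ is $1$-Lipschitz on $\R^d$. Since $\rho_\mu\le1/2$, we have $R_n(\mu)\ge1/n$.

We use Whitney's partition of unity for the $1$-Lipschitz function $\rho_\mu$ \cite[Section 1.4]{Hormander}. There are points $x_j$ with $r_j=\rho_\mu(x_j)/2>0$, and smooth functions $\chi_j\ge0$ supported in $K(x_j,r_j/2)$, such that
\begin{equation}\label{eq:whitney}
\sum_j\chi_j=1\ \text{ on }\{\rho_\mu>0\},\qquad |\partial^\beta\chi_j|\le Cr_j^{-|\beta|}\ \text{ for }|\beta|\le2 .
\end{equation}
The cubes $K(x_j,r_j/2)$ have bounded overlap, and $r_j\le\rho_\mu\le3r_j$ on the $j$th cube.

\subsection{A counting function for non-Hermitian matrices}
If $\Im X$ is positive definite, the eigenvalues of $X$ lie in the open upper half-plane. We then define
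\[
U(X)=\sum_j\Big(1-\frac{\arg\lambda_j(X)}\pi\Big)=\operatorname{size}(X)-\frac1\pi\Im\operatorname{tr}\log X,
\]
with arguments in $(0,\pi)$. This is the real part of a holomorphic function of $X$. For Hermitian $H$,
\begin{equation}\label{eq:limit}
\lim_{\tau\downarrow0}U\big(H+(-\tau+\mathrm i\tau^2)I\big)=n_+(H).
\end{equation}
The following standard fact replaces the Cauchy interlacing theorem.

\begin{lemma}\label{lem:delete}
Let $\Im X$ be positive definite, and let $X'$ be obtained by deleting the $i$th row and column. Then $0<U(X)-U(X')<1$.
\end{lemma}
\begin{proof}
The matrix $\Im X^{-1}=-X^{-1}(\Im X)(X^{-1})^*$ is negative definite. Hence $\det X/\det X'=1/(X^{-1})_{ii}$ has an argument $\phi\in(0,\pi)$. The number
\[
\sum_j\arg\lambda_j(X)-\sum_j\arg\lambda_j(X')-\phi
\]
lies in $2\pi\Z$ and is continuous on the convex set $\{\Im X>0\}$. It vanishes at $X=\mathrm iI$, hence everywhere. Thus $U(X)-U(X')=1-\phi/\pi$.
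\end{proof}

\subsection{An averaging lemma}
Let $T\subset[-\delta,\delta]^d$ be a finite set with $T=-T$. For $m\in\C^T$, let $\check m$ be the reversed vector, $\check m_\xi=m_{-\xi}$.

\begin{lemma}\label{lem:average}
Let $D$ be continuous on $\{m\in\C^T:\Im m_\xi\ge0\text{ for all }\xi\}$, and equal to the real part of a holomorphic function $\Psi$ in the interior. Assume that $|D|\le1$ and $D(\check m)=D(m)$. Let $\mu$ be regular on $K(x_0,r)$ with $r\ge4\delta$. Let $\chi$ be smooth and supported in $K(x_0,r/2)$, with $|\partial^\beta\chi|\le r^{-|\beta|}$ for $|\beta|\le2$. Then
\[
\Big|\int\chi(x)\Big[D\big((\mu(x+\xi))_{\xi\in T}\big)-D\big(\mu(x)\one\big)\Big]dx\Big|\le Cr^d\Big(\frac\delta r\Big)^{6/5},
\]
where $C$ depends only on $d$.
\end{lemma}
What matters later is that the exponent exceeds $1$ and that $C$ does not depend on the cardinality of $T$.

\begin{proof}
By translation and scaling, let $x_0=0$ and $r=1$. If the right-hand side of \eqref{eq:regular} is zero, then $\mu$ is constant and the integrand vanishes. Otherwise we permute and reflect the coordinates, and multiply $\mu$ by a positive number, changing $T$ and $D$ accordingly. We may thus assume
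\[
\partial_1\mu\ge1,\qquad |\partial^\beta\mu|\le2\quad(1\le|\beta|\le5)\qquad\text{on }K(0,1).
\]
For $0\le y\le1$ define
\[
v(x,y)=\sum_{j=0}^3\frac{(\mathrm iy)^j}{j!}\,\partial_1^j\mu(x).
\]
This function is $C^2$, with first and second derivatives bounded by $C$. Moreover,
\begin{equation}\label{eq:almost}
\Im v\ge\frac{2y}3,\qquad
(\partial_1+\mathrm i\partial_y)v=\frac{(\mathrm iy)^3}{6}\partial_1^4\mu=O(y^3),\qquad
(\partial_1^2+\partial_y^2)v=O(y^2).
\end{equation}
The last relation follows by applying $\partial_1-\mathrm i\partial_y$ to the second. For $x\in K(0,1/2)$ set
\[
m(x,y)=(v(x+\xi,y))_{\xi\in T},\qquad W(x,y)=D(m(x,y))-D(v(x,y)\one).
\]
We have to bound $J(0)$, where $J(y)=\int\chi(x)W(x,y)\,dx$.

\emph{Derivatives of $\Psi$.} Let all components of $m$ have imaginary part at least $2y/3>0$, and let $a\in\C^T$ with $|a|\le1$. The function $z\mapsto\Psi(m+za)$ is holomorphic for $|z|<2y/3$, and its real part is bounded by $1$. The Borel-Carath\'eodory inequality bounds its first two derivatives at zero by $C/y$ and $C/y^2$. By homogeneity and polarization,
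\begin{equation}\label{eq:cauchy}
|\Psi'(m)a|\le\frac{C|a|}y,\qquad |\Psi''(m)(a,a')|\le\frac{C|a||a'|}{y^2}\qquad(a,a'\in\C^T),
\end{equation}
with an absolute constant.

\emph{Size of $W$.} Fix $x$ and $y>0$. Then $m-v\one=a+O(\delta^2)$, where $a_\xi=\xi\cdot\nabla_xv(x,y)$ and $|a|\le C\delta$. Since $\check a=-a$, the function $z\mapsto D(v\one+za)$ is even, so $\Re\Psi'(v\one)a=0$. Estimate \eqref{eq:cauchy} holds on the whole segment from $v\one$ to $m$. Taylor's formula therefore gives $|W|\le C\delta^2/y+C\delta^2/y^2$. Together with $|W|\le2$, this yields
\begin{equation}\label{eq:W}
|W(x,y)|\le C\min\{1,\delta^2/y^2\}.
\end{equation}

\emph{Laplacian of $W$.} For $y>0$, the chain rule and the symmetry of $\Psi''$ give
\[
(\partial_1^2+\partial_y^2)\Psi(m)=\Psi''(m)\big((\partial_1+\mathrm i\partial_y)m,(\partial_1-\mathrm i\partial_y)m\big)+\Psi'(m)(\partial_1^2+\partial_y^2)m .
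\]
This is $O(y)$ by \eqref{eq:almost} and \eqref{eq:cauchy}. The same holds with $v\one$ in place of $m$. Hence $(\partial_1^2+\partial_y^2)W=O(y)$.

\emph{Conclusion.} The function $J$ is continuous on $[0,1]$. For $y>0$, two integrations by parts in $x_1$ give
\[
J''(y)=\int\chi\,(\partial_1^2+\partial_y^2)W\,dx-\int(\partial_1^2\chi)\,W\,dx=O\big(y+\min\{1,\delta^2/y^2\}\big).
\]
In particular $J''$ is bounded, and $y|J''(y)|\le C(y^2+\delta)$. For $0<\eta\le1/2$ we have
\[
J(0)=2J(\eta)-J(2\eta)+\int_0^{2\eta}\min\{y,2\eta-y\}\,J''(y)\,dy .
\]
By \eqref{eq:W}, $|J(0)|\le C(\delta^2\eta^{-2}+\eta^3+\delta\eta)$. The choice $\eta=\delta^{2/5}/2$ completes the proof.
\end{proof}

\section{The block multilevel structures and their spectral analysis}\label{sec:main}

\subsection{The structure of monotone schemes}
The three matrix sequences have a common structure, which we now isolate. Unknowns are indexed by $\Z^d\times\{1,\dots,s\}$. The cell $0$ involves a set $\mathcal I$ of unknowns with
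\[
\{0\}\times\{1,\dots,s\}\subset\mathcal I\subset\{0,1\}^d\times\{1,\dots,s\},
\]
and the cell $k$ involves the translate $k+\mathcal I$. Let $E^0$ and $E^1$ be Hermitian matrices indexed by $\mathcal I$, and let $E^0_k,E^1_k$ be their translates, extended by zero. For a finite set $Q\subset\Z^d$ and $m\in\C^Q$, define
\[
H_Q(m)=\sum_{k\in Q}(E_k^0+m_kE_k^1),
\]
a matrix indexed by $\bigcup_{k\in Q}(k+\mathcal I)$. If $m$ is defined on a larger set, we use its restriction.

\begin{definition}
The pair $(E^0,E^1)$ is a \emph{symmetric monotone scheme} if $E^1$ is positive semidefinite and, for every cube $Q$ of cells, there is a unitary matrix $Z$ with $Z^*H_Q(m)Z=H_Q(\check m)$ for all $m$. Here $\check m$ is the reflection of $m$ through the center of $Q$.
\end{definition}

The symbol of the scheme is the $s\times s$ matrix $g(v,\theta)$, $v\in\R$, defined by
\[
c^*g(v,\theta)c=u^*(E^0+vE^1)u,\qquad u=(e^{\mathrm ik\cdot\theta}c_i)_{(k,i)\in\mathcal I}.
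\]
We put
\[
\nu(v)=\langle n_+(g(v,\theta))\rangle_\theta,\qquad N_Q(m)=n_+(H_Q(m))\quad(m\in\R^Q).
\]
The function $N_Q$ is nondecreasing in each $m_k$. For $\tau>0$ and $\Im m_k\ge0$ we also put
\[
U_Q(m)=U\big(H_Q(m)+(-\tau+\mathrm i\tau^2)I\big).
\]
This is well defined because $E^1\ge0$. In the rest of this section, no constant depends on $E^0$, $E^1$ or $\tau$.

\begin{lemma}\label{lem:add}
Let $Q$ be a disjoint union of boxes $Q_j$ of cells, and let $\ell_j$ be the longest side of $Q_j$. Single cells are allowed. Then
\[
0\le U_Q(m)\le C\,\#Q,\qquad \Big|U_Q(m)-\sum_jU_{Q_j}(m)\Big|\le C\sum_j\ell_j^{d-1}.
\]
For real $m$, the same inequalities hold with $N$ in place of $U$.
\end{lemma}
\begin{proof}
The first bound follows from the size of the matrix. At most $C\ell_j^{d-1}$ unknowns of $Q_j$ are shared with another box. After the shared unknowns are deleted, $H_Q(m)$ and $\bigoplus_jH_{Q_j}(m)$ coincide. Apply Lemma \ref{lem:delete} to each deletion, and use \eqref{eq:limit} for the last assertion.
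\end{proof}

\begin{lemma}\label{lem:constant}
If $Q$ is a cube of side $\ell$ and $v\in\R$, then $|N_Q(v\one)-\ell^d\nu(v)|\le C\ell^{d-1}$.
\end{lemma}
\begin{proof}
Let $Q=\{0,\dots,\ell-1\}^d$ and $\omega\in[-\pi,\pi]^d$. Assemble the same cell matrices with the identifications $u_{k+\ell e_j}=e^{\mathrm i\ell\omega_j}u_k$. By the discrete Fourier transform, the result is unitarily similar to $\bigoplus_{k\in Q}g(v,\omega+2\pi k/\ell)$. It has the same principal submatrix as $H_Q(v\one)$ on the unknowns with $1\le k_j\le\ell-1$ for all $j$. By interlacing,
\[
N_Q(v\one)=\sum_{k\in Q}n_+\big(g(v,\omega+2\pi k/\ell)\big)+O(\ell^{d-1}).
\]
Now average over $\omega$.
\end{proof}

\subsection{Spectral analysis of monotone schemes}
We first show that the way in which $\mu$ is sampled has little effect.

\begin{lemma}\label{lem:sampling}
We have $0\le N_\Lambda(\overline m)-N_\Lambda(\underline m)\le Cn^dR_n(\mu)$.
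\end{lemma}
\begin{proof}
Consider the dyadic cubes $Q=\ell j+\{0,\dots,\ell-1\}^d$, where $j\in\Z^d$ and $\ell$ is a power of two. Let $x_Q$ be the center of the region covered by the scaled cells of $Q$. Call $Q$ \emph{good} if $\rho_\mu(x_Q)>(2d+1)h\ell$. Good cubes lie in $\Lambda$.

Partition $\Lambda$ into the maximal good cubes and the remaining single cells. For each member $Q_j$ of this partition, either $Q_j$ or its dyadic parent is not good. As $\rho_\mu$ is $1$-Lipschitz, $n\rho_\mu\le C\ell_j$ on the region covered by $Q_j$. This region has volume $(\ell_j/n)^d$, so
\[
\sum_j\ell_j^{d-1}\le Cn^dR_n(\mu).
\]
By Lemma \ref{lem:add}, it suffices to prove $N_Q(\overline m)\le N_Q(\underline m)+C\ell^{d-1}$ for a good cube $Q$ of side $\ell$.

The function $\mu$ is regular on $K(x_Q,(2d+1)h\ell)$. Hence there are $a\ge0$ and $e\in\{\pm e_1,\dots,\pm e_d\}$ with $\partial_e\mu\ge a$ and $|\partial_i\mu|\le2a$ on this cube, for all $i$. The cube contains the closed scaled cells of $Q$ and of $Q'=Q+2de$. If $x,x'$ lie in the same scaled cell of $Q$, then
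\[
\mu(x)\le\mu(x')+2dah\le\mu(x'+2dhe).
\]
Thus $\overline m_k\le\underline m_{k+2de}$ for $k\in Q$. Monotonicity and translation invariance give $N_Q(\overline m)\le N_{Q'}(\underline m)$. Both $Q$ and $Q'$ consist of the box $Q\cap Q'$, which may be empty, and $O(\ell^{d-1})$ further cells. Lemma \ref{lem:add} gives $N_{Q'}(\underline m)\le N_Q(\underline m)+C\ell^{d-1}$.
\end{proof}

\begin{theorem}\label{thm:abstract}
For every symmetric monotone scheme and every $m\in\R^\Lambda$ with $\underline m\le m\le\overline m$,
\[
\Big|\frac{N_\Lambda(m)}{n^d}-\int_\Omega\nu(\mu(x))\,dx\Big|\le CR_n(\mu),
\]
where $C$ depends only on $d$ and $s$.
\end{theorem}
\begin{proof}
Extend $\mu$ periodically from $[0,1)^d$ to $\R^d$, leaving $\rho_\mu$ as it is. For $\ell=1,2,4,\dots$, label the cells of a cube of side $\ell$ by their offsets from its center,
\[
Q_\ell=\Big\{-\frac{\ell-1}2,\dots,\frac{\ell-1}2\Big\}^d .
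\]
Write $m^x_k=\mu(x+hk)$, and define
\[
L_\ell=\ell^{-d}\int_\Omega\big[N_{Q_\ell}(m^x)-N_{Q_\ell}(\mu(x)\one)\big]dx .
\]
Clearly $L_1=0$.

\emph{Step 1: doubling the side.} Divide $Q_{2\ell}$ into $2^d$ cubes $Q'$ of side $\ell$. For $z\in\C^{Q_{2\ell}}$ with $\Im z_k\ge0$, set
\[
D(z)=\ell^{1-d}\Big[U_{Q_{2\ell}}(z)-\sum_{Q'}U_{Q'}(z)\Big].
\]
This function is continuous, and it is the real part of a holomorphic function. By Lemma \ref{lem:add}, $|D|\le C$. Reflection through the center permutes the cubes $Q'$ and reverses each of them, so $D(\check z)=D(z)$.

Let $w(x)=D(m^x)-D(\mu(x)\one)$, $T=hQ_{2\ell}$ and $\delta=h\ell$. For the partition of unity \eqref{eq:whitney},
\[
\Big|\int\chi_jw\,dx\Big|\le Cr_j^d\min\{1,(\delta/r_j)^{6/5}\}.
\]
This follows from Lemma \ref{lem:average} if $r_j\ge4\delta$, and from $|w|\le C$ otherwise. Sum over $j$, and use $|w|\le C$ on $\{\rho_\mu=0\}$. We obtain
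\begin{equation}\label{eq:defect}
\Big|\int_\Omega w\,dx\Big|\le C\int_\Omega\min\Big\{1,\Big(\frac{\ell}{n\rho_\mu(x)}\Big)^{6/5}\Big\}dx .
\end{equation}
Each term $U_{Q'}(m^x)$ equals $U_{Q_\ell}(m^{x+\xi})$ for a fixed vector $\xi$. By periodicity, this shift does not change its integral over $\Omega$. Hence, by \eqref{eq:limit} and dominated convergence,
\[
\lim_{\tau\downarrow0}\int_\Omega w\,dx=2^d\ell\,(L_{2\ell}-L_\ell).
\]

\emph{Step 2: summing over the scales.} For every $a\ge0$,
\[
\sum_{\ell=1,2,4,\dots}\frac1\ell\min\{1,(\ell/a)^{6/5}\}\le\frac C{1+a},
\]
where the minimum is $1$ if $a=0$. Indeed, the terms increase geometrically for $\ell\le a$ and decrease geometrically afterwards. Together with \eqref{eq:defect} and $L_1=0$, this gives
\begin{equation}\label{eq:L}
|L_\ell|\le CR_n(\mu)\qquad\text{for all }\ell=1,2,4,\dots
\end{equation}

\emph{Step 3: large cubes.} Let $\ell\ge n$. The vector $m^x$ has period $n$ in each direction. Group the points $x+hk$, $k\in Q_\ell$, according to the integer translate of $[0,1)^d$ which contains them. This splits $Q_\ell$ into complete copies of $\Lambda$ and $O(n\ell^{d-1})$ single cells. Each complete copy carries a vector between $\underline m$ and $\overline m$. By Lemmas \ref{lem:add} and \ref{lem:sampling}, and since $R_n(\mu)\ge1/n$,
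\[
\ell^{-d}N_{Q_\ell}(m^x)=n^{-d}N_\Lambda(m)+O\big(R_n(\mu)+n/\ell\big)
\]
uniformly in $x$. By Lemma \ref{lem:constant}, $\ell^{-d}N_{Q_\ell}(\mu(x)\one)=\nu(\mu(x))+O(1/\ell)$. Insert both relations in \eqref{eq:L} and let $\ell\to\infty$.
\end{proof}

\subsection{Spectral analysis of \texorpdfstring{$A_n$, $M_n$ and $S_n$}{An, Mn and Sn}}
\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:notation}, for every $n\ge2$ and $X\in\{A,M,S\}$,
\[
\Delta_n(X)\le C\int_\Omega\frac{dx}{1+n\rho_\mu(x)} .
\]
The constant depends only on $d$ and on the number of unknowns per cell.
\end{theorem}
\begin{proof}
Fix $t\in\R$, and let $H$ be one of the matrices
\begin{equation}\label{eq:three}
A_n-tI,\qquad M_n-tI,\qquad \begin{bmatrix}A_n&B_n^T\\B_n&tI\end{bmatrix}.
\end{equation}
Let $E^1$ be the stiffness matrix of one cell for $\mu=1$, extended by zero to the pressure unknowns when these are present. Let $E^0$ collect the remaining terms of one cell. Here each diagonal entry $\pm t$ is divided equally among the closed cells which contain the node.

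This is a symmetric monotone scheme. Indeed $E^1\ge0$, and reflection through the center of a cube of cells has the form $x\mapsto k-x$ with $k\in\Z^d$. The map $(u(x),p(x))\mapsto(-u(k-x),p(k-x))$ is a signed permutation of the unknowns, and it carries the forms on each cell to those on the reflected cell.

Keep only the unknowns with $1\le k_j\le n-1$ for all $j$, which deletes $O(n^{d-1})$ rows and columns. On the remaining unknowns, $H_\Lambda(\underline m)\le H\le H_\Lambda(\overline m)$. Interlacing and Theorem \ref{thm:abstract} give
\[
n^{-d}n_+(H)=\int_\Omega\langle n_+(g(\mu(x),\theta))\rangle_\theta\,dx+O(R_n(\mu)).
\]
The constant does not depend on $t$, since $t$ enters only through $E^0$.

In the first two cases of \eqref{eq:three}, $g(\mu(x),\theta)$ is $f_A-tI$ or $f_M-tI$. Since $d_n=s_Xn^d+O(n^{d-1})$, the claim follows for $A$ and $M$. In the third case, block elimination gives
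\[
n_+(H)=\operatorname{size}(A_n)+\#\{j:\lambda_j(S_n)<t\},\qquad
n_+(g(\mu(x),\theta))=s_A+\#\{i:\lambda_i(f_S(x,\theta))<t\}
\]
for $\theta\ne0$. This proves the estimate for $S$ with strict inequalities in the counting functions. Taking limits in $t$ from the right gives the stated form.
\end{proof}

\begin{remark}\rm
The theorem locates individual eigenvalues. Let $f_X^\dagger(y)=\min\{t:\Phi_X(t)\ge y\}$ be the monotone rearrangement of the symbol, and sort the eigenvalues increasingly. Directly from the definition of $\Delta_n=\Delta_n(X)$,
\[
f_X^\dagger(j/d_n-\Delta_n)\le\lambda_j(X_n)\le f_X^\dagger(j/d_n+\Delta_n),
\]
each inequality being valid when its argument lies in $(0,1)$. Also, an interval disjoint from the essential range of the symbol contains at most $2d_n\Delta_n$ eigenvalues.
\end{remark}

\section{Classes of viscosities and approximation}\label{sec:classes}
We now estimate $R_n(\mu)$. Suppose that, for some $\Theta\ge1$,
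\begin{equation}\label{eq:tame}
\operatorname{meas}\{x\in\Omega:\rho_\mu(x)\le r\}\le\Theta r\qquad\text{for all }r>0 .
\end{equation}
Then
\begin{equation}\label{eq:Rlog}
R_n(\mu)\le\int_0^\infty\min\{1,\Theta r\}\frac{n\,dr}{(1+nr)^2}\le C\,\Theta\,\frac{\log n}n .
\end{equation}

\begin{definition}
Let $\kappa\ge1$ be an integer. A viscosity belongs to $\mathcal R(\kappa)$ if there are a nonzero polynomial $q$ and at most $\kappa$ rational functions such that, on each component of $\Omega\setminus\{q=0\}$, the viscosity coincides with one of these functions. The degrees of $q$ and of all numerators and denominators must be at most $\kappa$. The real coefficients are unrestricted.
\end{definition}

\begin{lemma}\label{lem:zeros}
Let $p$ be a real polynomial of degree at most $\kappa$, or a real analytic function near $\overline\Omega$, with $p\not\equiv0$ on $\Omega$. There are $c,C>0$ with the following property. For $0<r\le c$ and all $x\in\Omega$ outside a set of measure $Cr$, we have $p(x)\ne0$ and
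\[
\Big|\frac{p(x+z)}{p(x)}-1\Big|\le\frac1{20}\qquad\text{for }z\in\C^d,\ |z|\le cr .
\]
For polynomials the constants depend only on $d$ and $\kappa$. For analytic functions they depend on $p$.
\end{lemma}
\begin{proof}
Let $p$ be a polynomial. Choose a finite set $\mathcal E$ of real unit vectors such that no nonzero homogeneous polynomial of degree at most $\kappa$ vanishes on all of $\mathcal E$. On almost every real line parallel to $e\in\mathcal E$, the restriction of $p$ is nonzero and has at most $\kappa$ complex zeros. By Fubini's theorem, for $x$ outside a set of measure $Cr$, none of the functions $\zeta\mapsto p(x+\zeta e)$ vanishes for $|\zeta|\le r$. Factoring them gives $|\partial_e^jp(x)|\le Cr^{-j}|p(x)|$ for $j\le\kappa$. By the choice of $\mathcal E$ and the equivalence of norms in finite dimension,
\begin{equation}\label{eq:derivs}
|\partial^\beta p(x)|\le Cr^{-|\beta|}|p(x)|\qquad(|\beta|\le\kappa).
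\end{equation}
Taylor's formula gives the claim for small $c$.

For analytic $p$ it suffices, by compactness, to work near one point $x_0\in\overline\Omega$. Let $\kappa\ge0$ be the order of vanishing of $p$ at $x_0$. Choose $\mathcal E$ as before, and outside the zero set of the lowest Taylor term of $p$ at $x_0$. By the Weierstrass preparation theorem, on lines parallel to $e\in\mathcal E$ the function $p$ is, near $x_0$, a monic polynomial of degree $\kappa$ times a holomorphic factor whose modulus is uniformly bounded above and below. The preceding argument gives \eqref{eq:derivs}, and also $|p(x)|\ge c'r^\kappa$, outside a set of measure $Cr$. The Taylor remainder is $O((cr)^{\kappa+1})$, so the claim follows again for small $c$.
\end{proof}

\begin{theorem}\label{thm:classes}
In the setting of Section \ref{sec:notation}, the estimate
\[
\Delta_n(A)+\Delta_n(M)+\Delta_n(S)\le C\,\frac{\log n}n\qquad(n\ge2)
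\]
holds in each of the following cases, the last term being omitted if $\inf\mu=0$.
\begin{enumerate}
\item[\rm(a)] $\mu\in\mathcal R(\kappa)$. The constant depends only on $d$, $\kappa$ and the number of unknowns per cell.
\item[\rm(b)] On each component of $\Omega\setminus\Gamma$ we have $\mu=a\phi+b$, where $\phi\in\mathcal F$ and $a,b\in\R$ may depend on the component. Here $\Gamma$ is a closed set whose $r$-neighborhood in $\Omega$ has measure $O(r)$. The family $\mathcal F$ is finite, and each member is either real analytic near $\overline\Omega$, or $C^5$ near $\overline\Omega$ with only nondegenerate critical points. The constant depends on $d$, the number of unknowns per cell, $\Gamma$ and $\mathcal F$, but not on the numbers $a,b$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main} and \eqref{eq:Rlog}, it suffices to verify \eqref{eq:tame}. For this we show that, for small $r$, we have $\rho_\mu\ge c'r$ outside a set of measure $Cr$. We always discard the $r$-neighborhood of $\partial\Omega$.

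In case (a), write the rational functions as $p_j/q_j$. Apply Lemma \ref{lem:zeros} to $q$, to each $q_j$, and to each nonzero polynomial $q_j\partial_ip_j-p_j\partial_iq_j$. Let $x$ lie outside the union of the exceptional sets. Then $\mu$ is given by a single rational function on $K(x,cr)$. This function is holomorphic on the polydisc of radius $cr$ about $x$, and there
\begin{equation}\label{eq:grad}
|\partial_i\mu(x+z)-\partial_i\mu(x)|\le\tfrac14|\partial_i\mu(x)|\qquad(1\le i\le d).
\end{equation}
On $K(x,c'r)$ with $c'\le c/2$, the right-hand side of \eqref{eq:regular} is therefore at least $\frac32|\nabla\mu(x)|$. The terms of order one on the left are at most $\frac54|\nabla\mu(x)|$. By Cauchy's estimates, the terms of higher order are at most $C(c'/c)|\nabla\mu(x)|$. Hence $\mu$ is regular on $K(x,c'r)$ if $c'$ is small.

In case (b), we also discard the $r$-neighborhood of $\Gamma$. Since \eqref{eq:regular} is preserved by $\phi\mapsto a\phi+b$, it suffices to consider each $\phi\in\mathcal F$. If $\phi$ is analytic, Lemma \ref{lem:zeros} applied to its nonzero partial derivatives gives \eqref{eq:grad}, and we conclude as before. In the other case, $|\nabla\phi(x)|\ge cr$ at distance at least $r$ from the finitely many critical points in $\overline\Omega$. The derivatives of $\phi$ up to order five are bounded, so \eqref{eq:regular} again holds on $K(x,c'r)$.
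\end{proof}

The viscosity of Example \ref{ex:layer} and those of Groups 1 and 3 in the tests of \cite{source} fall under (a), with one value of $\kappa$ for all choices of the parameters. The viscosity $x_1x_2+e^{x_1+x_2}$ of Group 2 falls under (b). Other viscosities can be approximated from above and below.

\begin{corollary}\label{cor:rough}
In the setting of Section \ref{sec:notation}, let $X\in\{A,M,S\}$.
\begin{enumerate}
\item[\rm(a)] If $\mu$ is Riemann integrable, then $\{X_n\}_n\sim_\lambda f_X$.
\item[\rm(b)] If $\mu\in C^\alpha(\overline\Omega)$ is positive, with any $\alpha>0$, then for all $t$
\[
\Phi_X(t-\varepsilon_n)-\varepsilon_n\le\Phi_{X,n}(t)\le\Phi_X(t+\varepsilon_n)+\varepsilon_n,\qquad
\varepsilon_n=C\Big(\frac{\log n}n\Big)^{\alpha/(1+\alpha)} .
\]
Here $C$ depends on $\mu$, $\alpha$ and the elements.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\mu^-\le\mu\le\mu^+$ be viscosities. In the order of Hermitian matrices, $X_n$ lies between the matrices assembled from the cellwise infima of $\mu^-$ and the cellwise suprema of $\mu^+$. By Theorem \ref{thm:main}, $\Phi_{X,n}$ lies between the distribution functions of the symbols for $\mu^-$ and $\mu^+$, up to an error $C(R_n(\mu^-)+R_n(\mu^+))$.

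For (a), take the lower and upper Darboux step functions of a fixed grid and let $n\to\infty$. Then refine the grid. The step functions converge to $\mu$ almost everywhere, so their distribution functions converge to $\Phi_X$ at its continuity points.

For (b), we may assume that $n$ is large. Divide $\Omega$ into $P^d$ equal cubes. Taylor's formula gives positive piecewise polynomials $\mu^\pm$ of degree at most $\alpha$ with $\mu^+-\mu^-\le CP^{-\alpha}$. The proof of Theorem \ref{thm:classes}(a), rescaled to each cube, gives \eqref{eq:tame} with $\Theta=CP$. Thus $R_n(\mu^\pm)\le CP\log n/n$.

The symbols for $\mu^\pm$ and $\mu$ differ by $O(P^{-\alpha})$ in norm. For $X=S$ this uses the boundedness of $\sfb\sa^{-1}\sfb^*$, which follows from the Cauchy-Schwarz inequality for $\int p\,\nabla\cdot u$ on one cell. It remains to take $P=\lceil(n/\log n)^{1/(1+\alpha)}\rceil$.
\end{proof}

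\section{Optimality for the Taylor-Hood elements}\label{sec:sharp}
In this section $d=2$ and the discretization is that of \cite{source}. We show that the logarithm in Theorem \ref{thm:classes}(a) cannot be removed. The reason is that one eigenvalue of $\hat G$ attains its minimum $t_0=16/3$ along entire lines. A perturbation of Hardy type moves a large part of the symbol below $t_0$, but far fewer eigenvalues of the matrix.

Write $a=\sin(\theta_1/2)$ and $b=\sin(\theta_2/2)$. By Appendix \ref{app:symbol}, the eigenvalues of $\hat G(\theta)$ are $t_0+\frac83z$, where $z$ runs through the roots of the two polynomials
\begin{equation}\label{eq:quartic}
z^4+\frac{2-\sigma}2z^3-2\sigma z^2-\frac{\sigma(2-\sigma)}2z+a^2b^2,\qquad \sigma=1\pm\cos\frac{\theta_1}2\cos\frac{\theta_2}2 .
\end{equation}

\begin{lemma}\label{lem:bands}
If $ab\ne0$, exactly four eigenvalues of $\hat G(\theta)$ exceed $t_0$, and each of them is at least $t_0+\frac89\min\{a^2,b^2\}$. If moreover $|b|\ge1/2$ and $|a|\le1/10$, one of these four is less than $t_0(1+8a^2)$.
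\end{lemma}
\begin{proof}
We have $0<\sigma<2$ and $\sigma(2-\sigma)=a^2+b^2-a^2b^2\in[b^2,a^2+b^2]$. The roots of \eqref{eq:quartic} are real, and its coefficients have signs $+,+,-,-,+$. By Descartes' rule, exactly two roots are positive. A positive root satisfies
\[
a^2b^2\le4z^2+\max\{a^2,b^2\}z,
\]
which forces $z\ge\frac13\min\{a^2,b^2\}$. Under the additional assumptions, the polynomial is positive at $0$, while at $z=16a^2$ it is at most $2z^3-z/8+a^2=8192a^6-a^2<0$. So it has a root in $(0,16a^2)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
There are absolute constants $\gamma\in(0,1/20]$ and $c>0$ such that, for every sufficiently large $n$, the viscosity
\[
\mu(x)=1-\frac{\gamma}{(1+nx_1)^2}
\]
gives $\Delta_n(A)\ge c\log n/n$. Consequently, for each $\kappa\ge2$, the supremum of $\Delta_n(A)$ over $\mu\in\mathcal R(\kappa)$ has the exact order $\log n/n$.
\end{theorem}
\begin{proof}
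The two velocity components give equal blocks, so we consider one of them. Let $N$ be the number of its eigenvalues above $t_0$. Define
\[
\bar N(\theta_2)=n\int_0^1\big\langle n_+(\mu(x_1)\hat G(\theta_1,\theta_2)-t_0I)\big\rangle_{\theta_1}dx_1 .
\]
The block has size $8n^2-O(n)$. It therefore suffices to prove $N-n\langle\bar N(\theta_2)\rangle_{\theta_2}\ge cn\log n$.

Replacing $\mu_n$ by the cellwise infima $1-\gamma(1+k_1)^{-2}$ does not increase $N$. Next, impose periodic conditions in $x_1$ and quasi-periodic conditions in $x_2$, which changes $N$ by $O(n)$. Take the Fourier transform in $k_2$ and average over the quasi-period, as in Lemma \ref{lem:constant}. This gives
\begin{equation}\label{eq:fibres}
N\ge n\langle N(\theta_2)\rangle_{\theta_2}-Cn,\qquad N(\theta_2)=n_+(H(\theta_2)).
\end{equation}
Here $H(\theta_2)$ is the $8n\times8n$ periodic assembly of a one-dimensional scheme whose symbol is unitarily similar to $v\hat G(\cdot,\theta_2)-t_0I$. This scheme is monotone. It is symmetric because the criss-cross mesh is invariant under $x_1\mapsto-x_1$. We use three estimates.

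\emph{A bound for all $\theta_2$.} Theorem \ref{thm:abstract} with $d=1$, together with \eqref{eq:Rlog} for the class $\mathcal R(2)$, gives
\begin{equation}\label{eq:one}
|N(\theta_2)-\bar N(\theta_2)|\le C\log n .
\end{equation}

\emph{The count for the symbol.} Since $\mu\le1$, Lemma \ref{lem:bands} gives $n_+(\mu\hat G-t_0I)\le4$ when $ab\ne0$. If also $|b|\ge1/2$ and $8a^2\le\gamma(1+nx_1)^{-2}$, then $|a|\le1/10$ and $\mu(1+8a^2)<1$, so the count is at most $3$. These values of $\theta_1$ have measure at least $c\sqrt\gamma/(1+nx_1)$. Integrating in $x_1$, we find for $b\ne0$
\begin{equation}\label{eq:two}
\bar N(\theta_2)\le4n,\qquad\text{and}\qquad \bar N(\theta_2)\le4n-c\sqrt\gamma\log n\quad\text{if }|b|\ge\tfrac12 .
\end{equation}

\emph{The count for the matrix.} Let $b\ne0$, and let $H^0$ be the matrix $H=H(\theta_2)$ for $\gamma=0$. For $u=(u_k)_{k=0}^{n-1}$ with $u_k\in\C^8$, the $k$th cell involves only $u_k$ and $u_{k+1}$, with indices modulo $n$. Hence, in Euclidean norms,
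\begin{equation}\label{eq:perturb}
u^*Hu\ge u^*H^0u-C_1\gamma\sum_{k=0}^{n-1}\frac{\|u_k\|^2}{(1+k)^2}
\end{equation}
with an absolute constant $C_1$.

The matrix $H^0$ is block circulant. By Lemma \ref{lem:bands}, its eigenvectors with positive eigenvalue and frequency $\theta_1\ne0$ span a space of dimension $4(n-1)$. Write a vector of this space as $u=u'+u''$, where $u'$ contains the frequencies with $a^2<b^2$ and $u''$ the others. Since $|e^{\mathrm i\theta_1}-1|^2=4a^2$, the same lemma gives
\[
u^*H^0u\ge\frac29\sum_k\|u'_{k+1}-u'_k\|^2+\frac89b^2\|u''\|^2 .
\]
Impose $u'_0=0$, and $u_k=0$ for $0\le k<1/|b|$. These are at most $C/|b|$ linear conditions. The discrete Hardy inequality $\sum_{k\ge1}\|u'_k\|^2/k^2\le4\sum_k\|u'_{k+1}-u'_k\|^2$ then yields
\[
\sum_k\frac{\|u_k\|^2}{(1+k)^2}\le8\sum_k\|u'_{k+1}-u'_k\|^2+2b^2\|u''\|^2\le36\,u^*H^0u .
\]
Fix $\gamma\le1/20$ with $36C_1\gamma<1$. By \eqref{eq:perturb}, $H$ is positive definite on the subspace just described. Thus
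\begin{equation}\label{eq:three-b}
N(\theta_2)\ge4n-C/|b| .
\end{equation}

By \eqref{eq:two} and \eqref{eq:three-b}, $N(\theta_2)-\bar N(\theta_2)\ge c\log n-C$ for $|b|\ge1/2$. For $0<|b|<1/2$, we use \eqref{eq:one} as well and get $N(\theta_2)-\bar N(\theta_2)\ge-C\min\{\log n,1/|b|\}$. Therefore
\[
\langle N(\theta_2)-\bar N(\theta_2)\rangle_{\theta_2}\ge c\log n-C\log\log n
\]
for large $n$, and \eqref{eq:fibres} gives the lower bound. The matching upper bound is Theorem \ref{thm:classes}(a).
\end{proof}

\begin{remark}\rm
The viscosity in Theorem \ref{thm:sharp} depends on $n$. For a fixed viscosity, the rate cannot in general be better than $1/n$. Indeed, let $\mu\equiv1$. Each block of $A_n$ has $8n^2-4n+1$ diagonal entries, of which $2n^2-2n+1$ equal $4$ and the others equal $16/3$. The mean eigenvalue is thus $5+\frac1{6n}+O(n^{-2})$, while the mean eigenvalue of $\hat G$ is $5$. All these eigenvalues lie in a fixed interval, so $\Delta_n(A)\ge c/n$ for large $n$.
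\end{remark}

\section{Conclusions}\label{sec:end}
We have turned the limit relation \eqref{eq:source} into an estimate for every $n$, which also applies to the saddle-point matrix and to the Schur complement. On the uniform meshes of Section \ref{sec:notation}, and for viscosities in $\mathcal R(\kappa)$, the symbol predicts the number of eigenvalues in any interval up to $O(n^{d-1}\log n)$, whatever the contrast. For the Taylor-Hood stiffness matrix and $\kappa\ge2$, this order is attained. The proof treats triangular and quadrilateral elements in the same way, a question raised in \cite[Section 7]{source}. The following problems remain open.
\begin{itemize}
\item We do not know whether the logarithm can be removed for each fixed, uniformly positive, piecewise analytic viscosity. We also do not claim that the exponent in Corollary \ref{cor:rough}(b) is optimal for a given pair of elements.
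\item The Schur complement preconditioned by the $\mu^{-1}$-weighted mass matrix is not covered. The corresponding pencil is not monotone in $\mu$.
\item Variable anisotropic coefficients and mapped meshes depend on several functions, which need not have a common direction of monotonicity. They would require a substitute for Lemmas \ref{lem:average} and \ref{lem:sampling}.
\end{itemize}

\appendix
\section{Eigenvalues of the Taylor-Hood symbol}\label{app:symbol}
We derive \eqref{eq:quartic}. On the unscaled criss-cross mesh, the $\mathbb P_2$ nodes form the lattice $\mathcal L$ generated by $e_\pm=(\frac14,\pm\frac14)$, and the vertices form $2\mathcal L$. For $\mu=1$, the nonzero stiffness entries are as follows \cite[Appendix A]{source}:
\begin{itemize}
\item the diagonal entry is $4$ at a vertex and $16/3$ at any other node;
\item the entry is $-4/3$ between nodes which differ by $\pm e_+$ or $\pm e_-$;
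\item the entry is $1/3$ between vertices which differ by $\pm2e_+$ or $\pm2e_-$.
\end{itemize}
The infinite matrix is therefore $\frac{16}3I+\frac83Y$, with $Y=-\frac12Y_1-\frac18Y_2$. Here $Y_1$ is the adjacency matrix of $\mathcal L$, and $Y_2$ is the five-point Laplacian of $2\mathcal L$, with diagonal $4$, extended by zero.

For $\omega\in\R^2$, consider the functions on $\mathcal L$ with $u(x+x')=e^{\mathrm i\omega\cdot x'}u(x)$ for all $x'\in2\mathcal L$. They form a space of dimension four. It has an orthogonal basis of four plane waves, which coincide on $2\mathcal L$. Put $c_\pm=\cos(\omega\cdot e_\pm)$ and $\sigma=c_+^2+c_-^2$. In this basis, $Y$ has the matrix
\[
\operatorname{diag}(\pm c_+\pm c_-)-\frac{2-\sigma}8\,\one\one^T ,
\]
where all four choices of signs occur. The characteristic polynomial of the diagonal part is $P(z)=z^4-2\sigma z^2+(c_+^2-c_-^2)^2$. By the formula for a perturbation of rank one, that of $Y$ is $P+\frac{2-\sigma}8P'$. Moreover,
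\[
\sigma=1+\cos\frac{\omega_1}2\cos\frac{\omega_2}2,\qquad c_+^2-c_-^2=-\sin\frac{\omega_1}2\sin\frac{\omega_2}2 .
\]
Since $\Z^2$ has index two in $2\mathcal L$, the eight-dimensional space on which $\hat G(\theta)$ acts is the sum of the spaces for $\omega=\theta$ and $\omega=\theta+(2\pi,0)$. These give the two polynomials in \eqref{eq:quartic}.

\end{document}
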